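# Stability of Recursive Simulation Based Estimation at Every Depth in Regular One-Parameter Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulation based estimation reduces the bias of a performance estimator by inverting its mean function. Fang and Hong (2018) applied the method recursively and analyzed a fixed number of exactly solved recursions. We ask whether the estimator can be ruined by recursing too often at a fixed sample size, as happens with the iterated bootstrap.

For a scalar parameter in a compact interval, we show that it cannot in three settings. First, under a moment bound and a Fisher information bound, and for a monotone bi-Lipschitz performance function, all iterates stay within a constant number of standard errors of the initial estimator. This persists when every recursion is solved with a small error, provided the computed estimators are monotone. Second, if the initial estimator is uniformly asymptotically normal in mean square and the performance function has a positive continuous derivative, the constant is 2.56 for large samples, away from the endpoints. Third, in exponential families, including the full binomial model, the exact recursion has root-$n$ risk uniformly in depth for every monotone Lipschitz performance function. We do not claim that the recursion converges or that its bias vanishes.

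*Keywords:* simulation based estimation, bias reduction, iterated bootstrap, error accumulation, stability

## 1. Introduction

A performance measure $p(\theta)$ is usually estimated by plugging an estimator $\hat\theta_n$ of the input parameter into the model. When $p$ is nonlinear, this two-step estimator is biased. The simulation based estimator (SBE) replaces $\hat\theta_n$ by the parameter value at which the mean of the two-step estimator equals its observed value. Fang and Hong (2018) proposed correcting the SBE in the same way, and repeating. Under expansion and integrability assumptions, they showed that each recursion improves the order of the bias and preserves the asymptotic variance.

In that analysis the number of recursions $k$, which we call the *depth*, is fixed while $n\to\infty$. An analyst, however, has a fixed sample and is free to increase $k$. This can be dangerous. Consider the mean queue length of an M/M/1/100 queue with arrival rate 0.9, the leading example of Fang and Hong. We show in Section 5 that, for every sample size, the mean squared error of the iterated bootstrap is unbounded in $k$. It is natural to ask whether the recursive SBE fails in the same way.

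In this paper we prove that it does not. Throughout, the parameter is a scalar in a compact interval and $p$ is monotone.

- Suppose that $p$ is bi-Lipschitz, that $\hat\theta_n$ has error of order $\sigma_n$ in $L^q$ for some $q>2$, and that the Fisher information is $O(\sigma_n^{-2})$. Then every iterate is within $O(\sigma_n)$ of $\hat\theta_n$, for every data set (Theorem 3.1).
- Suppose that $p'$ is positive and continuous and that the initial estimator is uniformly asymptotically normal in mean square. Then, for large $n$ and $\hat\theta_n$ away from the endpoints, no iterate leaves the 99% Wald interval around $\hat\theta_n$ (Theorem 3.2).
- In exponential families satisfying a mild variance condition, the exact recursion has $O(n^{-1/2})$ performance error at all depths for every monotone Lipschitz $p$, including those with flat stretches (Theorem 3.3).

The first two results tolerate an error of a small fixed fraction of a standard error at every recursion, as long as the computed estimators are monotone. Fang and Hong left open how such errors accumulate. Our answer, in terms of risk, is that their total effect is bounded independently of the depth. We also give an implementation that meets these conditions with one batch of simulations for all depths.

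### Literature Review

Inverting a mean function to reduce bias appears in indirect inference (Gouriéroux et al., 1993), in target estimation (Cabrera and Fernholz, 1999), and in the pricing method of Phillips and Yu (2009). The "iterative bootstrap" studied by Guerrier et al. (2018) is an algorithm for solving one such equation. In the recursion studied here, the equation itself changes at each level.

The closest earlier work on unbounded depth is Jiao and Han (2020), which concerns the iterated bootstrap of Hall and Martin (1988). In the binomial model, they show that its mean converges to the equispaced Lagrange interpolant of $p$, which can diverge with $n$ even for Lipschitz $p$. Their positive bounds are for fixed depth, as are those of Koltchinskii and Zhilova (2021) in high-dimensional normal models. Doss and Sethuraman (1989) showed that, when no unbiased estimator exists, the bias can be driven to zero only by sending the variance to infinity. We know of no earlier risk bound for the recursive SBE that is uniform in depth. Our proofs construct invariant sets, in the spirit of permanence arguments in population dynamics (Hofbauer and Sigmund, 1998).

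Section 2 defines the recursion and Section 3 states the main results. Section 4 treats simulation errors, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Basic ideas of the recursion

Let $\Theta=[a,b]$, and let $p:\Theta\to\mathbb R$ be continuous and nondecreasing. A nonincreasing $p$ is handled by changing its sign. The initial estimator $\hat\theta_n$ takes values in $\Theta$, if necessary after applying the projection $\pi$ onto $\Theta$. We write $\mathbb P_\theta$ and $\mathrm E_\theta$ for probability and expectation when the data are generated at $\theta$.

The $k$-step SBE is a function of the initial estimator, $\tilde\theta_n^{(k)}=g_k(\hat\theta_n)$, with $g_0(x)=x$. Define

$$T_k=p\circ g_k,\qquad m_k(\theta)=\mathrm E_\theta\big[T_k(\hat\theta_n)\big].$$

The recursion of Fang and Hong is

$$m_k\big(g_{k+1}(x)\big)=T_k(x).\tag{1}$$

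They assume that the roots exist in the parameter interval. We instead stop at an endpoint when there is no root, and we allow errors.

**Definition 2.1.** *A finite or infinite sequence $g_0=\mathrm{id},g_1,\ldots$ of nondecreasing maps of $\Theta$ into itself, each fixing $a$ and $b$, is an $\varepsilon$-recursion if, for all $k$ and $x$, the point $\theta=g_{k+1}(x)$ satisfies*

$$m_k(\theta)\le T_k(x)+\varepsilon\ \text{ if }\theta>a,\qquad m_k(\theta)\ge T_k(x)-\varepsilon\ \text{ if }\theta<b.\tag{2}$$

*A $0$-recursion is called exact.*

An exact recursion exists whenever the law of $\hat\theta_n$ is continuous in $\theta$ in total variation. Take $g_{k+1}(x)$ to be the least $\theta$ with $m_k(\theta)\ge T_k(x)$, and take $b$ if there is no such $\theta$ or if $x=b$. For $x\in(a,b)$, this is the root of (1) whenever $m_k$ is strictly increasing and the root exists.

A heuristic explains why stability is plausible. Differentiating (1) gives

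$$T_{k+1}'(x)=T_k'(x)\,\frac{p'(\theta)}{m_k'(\theta)},\qquad\theta=g_{k+1}(x).$$

The root $\theta$ can be far from $x$ only if $T_k$ is almost constant over many standard errors. On such a stretch the estimator has a small variance, so $m_k'$ is small by the Cramér–Rao inequality. The next recursion then enlarges the slope on that stretch. The proofs turn this feedback into two conditions that are preserved together: a bound on the displacement, and a lower bound on the increments over long windows.

## 3. Properties of the SBE at all depths

### 3.1. Regular models

**Assumption 3.1.** *There are $0<l\le L$ such that $l(y-x)\le p(y)-p(x)\le L(y-x)$ for all $x<y$ in $\Theta$.*

Assumption 3.1 does not require differentiability. For the next assumption, let $h(\theta,\theta')$ be the Hellinger distance between the laws of $\hat\theta_n$ at $\theta$ and $\theta'$, that is, the $L^2$ distance between the square roots of their densities.

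**Assumption 3.2.** *There are $q>2$, $\Lambda>0$ and $\sigma_n>0$ such that, for all $\theta,\theta'\in\Theta$,*

$$\mathrm E_\theta|\hat\theta_n-\theta|^q\le\sigma_n^q,\qquad h(\theta,\theta')\le\Lambda|\theta-\theta'|/\sigma_n.$$

For $n$ independent observations from a regular model with Fisher information at most $\bar I$, we have $h(\theta,\theta')\le\frac12\sqrt{n\bar I}\,|\theta-\theta'|$ for every estimator. In that case Assumption 3.2 only asks for root-$n$ consistency in $L^q$, uniformly in $\theta$. The assumption itself involves neither independence, nor a limiting distribution, nor monotonicity of $m_k$.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. There are $R,\varepsilon_0>0$, depending only on $q$, $\Lambda$ and $L/l$, such that every $\varepsilon$-recursion with $\varepsilon\le\varepsilon_0l\sigma_n$ satisfies*

$$\sup_k\ \sup_{x\in\Theta}|g_k(x)-x|\le R\sigma_n.$$

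*Consequently, for every $\theta\in\Theta$,*

$$\mathrm E_\theta\Big[\sup_k\big|p(\tilde\theta_n^{(k)})-p(\theta)\big|^q\Big]\le\big((R+1)L\sigma_n\big)^q.$$

Theorem 3.1 is a finite-sample result. The supremum is inside the expectation, so the risk bound also covers a depth chosen after seeing the data.

### 3.2. Asymptotically normal estimators

With a normal limit, the constant can be made explicit.

**Assumption 3.3.** *The function $p$ has a positive continuous derivative on $\Theta$, and $\hat\theta_n=\pi(Y_n)$ for a real statistic $Y_n$. There is a positive continuous function $s$ on $\Theta$ such that, for every sequence $\theta_n\in\Theta$, the variable $\sqrt n(Y_n-\theta_n)/s(\theta_n)$ converges under $\mathbb P_{\theta_n}$ to a standard normal variable in distribution, and its second moment converges to one.*

**Theorem 3.2.** *Suppose that Assumption 3.3 holds, and let $\gamma=\min_\Theta p's$. There is $n_0$ such that, for $n\ge n_0$, every $\varepsilon$-recursion with $\varepsilon\le0.001\gamma/\sqrt n$ satisfies*

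$$\sup_k|g_k(x)-x|\le2.56\,\frac{s(x)}{\sqrt n}$$

*at every $x$ whose distance from $\{a,b\}$ is at least $4\max_\Theta s/\sqrt n$. For such recursions and every $\theta_0\in(a,b)$,*

$$\limsup_{n\to\infty}\ n\,\mathrm E_{\theta_0}\Big[\sup_k\big(p(\tilde\theta_n^{(k)})-p(\theta_0)\big)^2\Big]\le12\,p'(\theta_0)^2s(\theta_0)^2.$$

Since $2.56<z_{0.005}=2.575\ldots$, the whole sequence of SBEs stays in the usual 99% confidence interval, although no truncation to that interval is imposed. Even the worst choice of depth multiplies the asymptotic mean squared error of the two-step estimator by at most 12.

### 3.3. Performance functions with flat parts

The preceding results need a lower bound on the slope of $p$. For exact recursions in exponential families, this bound is unnecessary.

**Assumption 3.4.** *The observations are i.i.d. from a one-parameter natural exponential family with mean $\theta\in\Theta$, and $\hat\theta_n=\pi(\bar X_n)$. An endpoint of $\Theta$ may be a degenerate member of the family. The variance function $V$ is positive and at most $\bar V$ on $(a,b)$. There is $\Lambda$ such that $\max_IV\le\Lambda\min_IV$ for every closed interval $I$ whose concentric double is contained in $\Theta$.*

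Assumption 3.4 holds on any compact interval in the interior of the mean space. It also holds, with $\Lambda=9$, for Bernoulli data on $[0,1]$ and for Poisson data on $[0,b]$.

**Theorem 3.3.** *Suppose that Assumption 3.4 holds and that $p$ is nondecreasing and $L$-Lipschitz. There is $C$, depending only on $\Lambda$, such that for every $n$ and every exact recursion,*

$$\sup_k\ \sup_{x\in\Theta}|T_k(x)-p(x)|\le CL\sqrt{\bar V/n}.$$

*Consequently, $\mathrm E_\theta\big[\sup_k(p(\tilde\theta_n^{(k)})-p(\theta))^2\big]\le(C+1)^2L^2\bar V/n$ for every $\theta\in\Theta$.*

Theorem 3.3 covers kinks, zeros of $p'$ and intervals on which $p$ is constant, with one constant for all such functions.

## 4. Simulation errors

The bound on accumulated errors relies on the sampling noise in $\hat\theta_n$. To see this, let $\Theta=[0,1]$ and $p(\theta)=\theta$, and suppose that $\hat\theta_n=\theta$ without noise. The maps

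$$g_k(0)=0,\qquad g_k(x)=\min\{1,\max(x,k\varepsilon)\}\quad(x>0)$$

form an $\varepsilon$-recursion, and $g_k=1$ on $(0,1]$ once $k\ge1/\varepsilon$. Thus arbitrarily small errors can accumulate until the estimator is useless, and the Hellinger bound cannot be dropped from Theorem 3.1.

Definition 2.1 requires monotone maps and uniform errors. Independent stochastic root searches at different $x$ need not provide these, but the following implementation does. It allows $p(\theta)=\mathrm E[G(\theta)]$ to be available only through simulation.

**Algorithm 1** Tabulated recursive SBE

**Step 1:** Choose an equally spaced grid $\Gamma\subset\Theta$ containing $a$ and $b$. Estimate $p$ on $\Gamma$ by medians of batch means of $G$, and take running maxima. Extend the result to a right-continuous nondecreasing step function $\tilde p$ on $\Theta$.

**Step 2:** At each $\theta\in\Gamma$, simulate and store $K$ independent copies of $\hat\theta_n$.

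**Step 3:** For $k=0,1,\ldots$, let $\tilde T_k=\tilde p\circ g_k$, and let $\tilde m_k(\theta)$ be its average over the copies stored at $\theta$. Let $g_{k+1}(x)$ be the least $\theta\in\Gamma$ with $\tilde m_k(\theta)\ge\tilde T_k(x)$. Take $b$ if there is no such $\theta$ or if $x=b$.

**Corollary 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold for all $n$, with fixed $q$ and $\Lambda$ and with $\sigma_n=cn^{-1/2}$, and that $\sup_\theta\mathrm{Var}[G(\theta)]<\infty$. Let $\rho\in(0,1)$. Then Algorithm 1 can be run with $O(\sqrt n)$ grid points and $O(n\log(2n/\rho))$ simulations per point so that, with probability at least $1-\rho$, its output is an infinite $\varepsilon$-recursion with $\varepsilon=\varepsilon_0l\sigma_n$. On this event the conclusions of Theorem 3.1 hold.*

The simulation budget does not depend on the depth. It guarantees stability only. Realizing a higher-order bias reduction would require greater accuracy.

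## 5. Examples

We compare the recursive SBE with the iterated bootstrap, whose $k$-step estimator is $f_k(\hat\theta_n)$, where

$$f_0=p,\qquad f_{k+1}(x)=f_k(x)+p(x)-\mathrm E_x\big[f_k(\hat\theta_n)\big].\tag{3}$$

### 5.1. The M/M/1/J queue

With unit service rate and arrival rate $\theta$, the mean queue length is

$$p(\theta)=\sum_{j=1}^J(j-1)\theta^j\Big/\sum_{j=0}^J\theta^j.$$

Let $J=100$ and $0<a<\theta_0=0.9<b$. Let $\hat\theta_n=\pi(1/\bar X_n)$, where $\bar X_n$ is the mean of $n$ inter-arrival times.

**Proposition 5.1.** *In this model the following hold.*

*(a) For every $n$, $\ \sup_k\mathrm E_{\theta_0}\big[(f_k(\hat\theta_n)-p(\theta_0))^2\big]=\infty$.*

*(b) For the exact recursion, $\ \limsup_n n\,\mathrm E_{\theta_0}\big[\sup_k(p(\tilde\theta_n^{(k)})-p(\theta_0))^2\big]\le12\,\theta_0^2\,p'(\theta_0)^2$.*

*(c) For the exact recursion, every $n$ and every nonempty open interval $U\subset\Theta$, $\ \inf_k\sup_{\theta\in U}|m_k(\theta)-p(\theta)|>0$.*

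Parts (a) and (c) use the argument of Doss and Sethuraman (1989). No estimator with finite variance is unbiased in this model, so an infinite sequence of corrections must either retain some bias or have unbounded variance. The recursive SBE retains some bias and keeps its risk of order $1/n$.

### 5.2. The binomial model

Let $n\hat\theta_n$ be binomial with $\Theta=[0,1]$, and let $p(\theta)=2\theta+|\theta-1/2|$. By Theorem 7 of Jiao and Han (2020), the mean of $f_k(\hat\theta_n)$ converges as $k\to\infty$ to the Lagrange interpolant of $p$ at the points $j/n$. By Bernstein's example (their Lemma 2), these interpolants are unbounded in $n$ at every $\theta\notin\{0,1/2,1\}$.

In contrast, Theorem 3.3 bounds the bias and the root mean squared error of the exact recursive SBE by an absolute constant times $n^{-1/2}$. This holds at all depths and all $\theta$.

## 6. Conclusions and Future Research

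In the one-parameter settings above, recursing too often costs at most a constant factor in the order of the risk. Under the assumptions of Theorem 3.1 or Theorem 3.2, the same is true when each recursion carries a small monotonicity-preserving error.

These results have limits. They bound the bias uniformly in depth only by the order of the standard error, and they do not show that the iterates converge. We have not proved that 2.56 can be replaced by $o(1)$ when $\varepsilon=o(n^{-1/2})$, which would give efficiency uniformly in depth for an efficient initial estimator. Finally, the proofs use the order of the real line, so vector parameters will need a different argument.

## Appendix A.

In each induction step we write $g,T,m$ for $g_k,T_k,m_k$, and $g^+,T^+$ for $g_{k+1},T_{k+1}$. The hypotheses are invariant under the reflection $\theta\mapsto-\theta$, $p(\theta)\mapsto-p(-\theta)$. We therefore prove only one statement from each mirror pair.

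### Appendix A.1. Proof of Theorem 3.1

Rescale so that $\sigma_n=l=1$, and write $\kappa=L/l$ and $X=\hat\theta_n$. Put

$$\omega=\frac1{40\kappa R(1+\Lambda^2)},\qquad t=13\kappa(R/6)^{1-q},\qquad\varepsilon_0=\frac\omega{16}.$$

Since $q>2$, we can fix $R\ge12$ so that $t\le\omega/16$. We show by induction that

- (I) $|g(x)-x|\le R$ for all $x\in\Theta$;
- (II) $g(x+R/2)-g(x)\ge\omega$ whenever $[x,x+R/2]\subset[a+3,b-3]$.

Both hold for $g_0$. Suppose that they hold for $g$. By (I), $|T(y)-T(x)|\le\kappa(2R+|y-x|)$. Hence, for $x\le\theta-R/6$,

$$\mathrm E_\theta\big(T(x)-T(X)\big)_+\le\kappa\,\mathrm E_\theta\big[(2R+|X-\theta|)\mathbf 1_{\{|X-\theta|\ge R/6\}}\big]\le t.\tag{A.1}$$

Also, $\mathbb P_\theta(|X-\theta|\le2)\ge3/4$ by Markov's inequality.

*Condition (I).* Suppose that $\theta=g^+(x)>x+R$. The window $[x+3,x+3+R/2]$ lies in $[a+3,\theta-3]$. By (II), $T(X)\ge T(x)+\omega$ with $\mathbb P_\theta$-probability at least $3/4$. Then (A.1) gives

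$$m(\theta)-T(x)\ge3\omega/4-t>\varepsilon,$$

which contradicts (2).

*Condition (II).* Let $[x,y]$ be one of the windows in (II). Put $\theta_1=g^+(x)$ and $\theta_2=g^+(y)$, and suppose that $\theta_2-\theta_1<\omega$.

If $\theta_1=a$, then $\theta_2\le x-2$. Thus $T(X)\le T(y)-\omega$ with $\mathbb P_{\theta_2}$-probability at least $3/4$. The mirror image of (A.1) gives $m(\theta_2)-T(y)\le t-3\omega/4<-\varepsilon$, contradicting (2). So $\theta_1>a$, and likewise $\theta_2<b$.

With $W=T(X)-T(x)$, conditions (2) and (II) now give

$$\mathrm E_{\theta_1}W\le\varepsilon,\qquad\mathrm E_{\theta_2}W\ge\omega-\varepsilon.\tag{A.2}$$

Either $\theta_1\ge x+R/6$ or $\theta_2\le y-R/6$, since otherwise $\theta_2-\theta_1>R/6$. By reflection, assume the former. Then $\mathrm E_{\theta_1}W_+\le\varepsilon+t$ by (A.1) and (A.2).

Condition (I) for $g^+$ gives $|\theta_2-x|\le R+1$, so $W\le\kappa(4R+|X-\theta_2|)$. With $f=\min(W_+,5\kappa R)$, it follows that

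$$\mathrm E_{\theta_2}W\le\mathrm E_{\theta_2}f+\kappa\,\mathrm E_{\theta_2}(|X-\theta_2|-R)_+\le\mathrm E_{\theta_2}f+t.$$

The triangle inequality in $L^2$, applied to $\sqrt f$ times the root densities, gives

$$\sqrt{\mathrm E_{\theta_2}f}\le\sqrt{\mathrm E_{\theta_1}f}+\sqrt{5\kappa R}\;h(\theta_1,\theta_2).$$

Therefore

$$\mathrm E_{\theta_2}W\le t+2(\varepsilon+t)+10\kappa R\Lambda^2\omega^2\le\frac{9\omega}{16}<\omega-\varepsilon,$$

which contradicts (A.2). This completes the induction.

The risk bound follows from $|T_k(X)-p(\theta)|\le L(R\sigma_n+|X-\theta|)$. ∎

### Appendix A.2. Proof of Theorem 3.2

We first treat an exactly normal model with unit variance. Let $Z$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Extend each nondecreasing $g:\Theta\to\Theta$ to $\mathbb R$ by constants, and put $M_g(\theta)=\mathrm E[g(\theta+Z)]$. This function is nondecreasing.

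Let $R=2.55$ and $\delta=0.002$. Let $\mathcal C$ be the class of nondecreasing $g:\Theta\to\Theta$ that fix $a$ and $b$ and satisfy

- (I) $g(x)\le x+R$ for $x\in[a,b-R-\frac12]$, and $g(x)\ge x-R$ for $x\in[a+R+\frac12,b]$;
- (II) $g(x+4)-g(x)\ge\frac12$ whenever $[x,x+4]\subset\Theta$.

The identity belongs to $\mathcal C$. Every $g\in\mathcal C$ satisfies $|g(x)-x|\le3.05$ on all of $\Theta$.

**Lemma A.1.** *Let $g\in\mathcal C$, and let $g^+:\Theta\to\Theta$ be nondecreasing and fix $a$ and $b$. Suppose that, for every $x$, the point $\theta=g^+(x)$ satisfies*

$$M_g(\theta)\le g(x)+\delta\ \text{ if }\theta>a,\qquad M_g(\theta)\ge g(x)-\delta\ \text{ if }\theta<b.\tag{A.3}$$

*Then $g^+\in\mathcal C$.*

*Proof.* Write $M=M_g$. The Stieltjes measure $\nu$ of $g$ satisfies $\nu(I)\le|I|+6.1$ for every interval $I$. Integrating over level sets gives, for every nonnegative unimodal $f$,

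$$\int f\,d\nu\le\int f(y)\,dy+6.1\sup f.\tag{A.4}$$

Define

$$H(u)=6.1\,\bar\Phi(u)+\int_u^\infty\bar\Phi(v)\,dv=(6.1-u)\bar\Phi(u)+\phi(u).$$

Normal tables give

$$\bar\Phi(0.25)>0.4012,\qquad\bar\Phi(1.45)>0.0735,$$

$$H(1.5)<0.4369,\quad H(2)<0.1473,\quad H(2.5)>0.0398,\quad H(2.55)<0.0346.$$

*Condition (I).* Let $x\le b-R-\frac12$. Then $g(x+4)\ge g(x)+\frac12$. This is (II) if $x+4\le b$, and otherwise $g(x+4)=b\ge x+R+\frac12\ge g(x)+\frac12$. Hence

$$M(x+R)-g(x)\ge\tfrac12\bar\Phi(4-R)-H(R)>0.0021>\delta.$$

By (A.3) and the monotonicity of $M$, we get $g^+(x)\le x+R$.

*Condition (II).* Translate a given window to $[-2,2]$, and suppose that $g^+(2)-g^+(-2)<\frac12$. If $g^+(-2)=a$, then (I) for $g^+$ gives $g^+(2)\ge a+4-R>a+\frac12$, a contradiction. So $g^+(-2)>a$, and likewise $g^+(2)<b$. With $t=g^+(-2)$, (A.3) gives

$$M(t)\le g(-2)+\delta,\qquad M(t+\tfrac12)\ge g(2)-\delta.\tag{A.5}$$

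Reflection replaces $t$ in (A.5) by $-t-\frac12$, so we may assume that $t\ge-\frac14$.

Split $\nu=\nu_-+\nu_0+\nu_+$, where the three measures are carried by $(-\infty,-2]$, $[-2,2]$ and $[2,\infty)$. Divide any atoms at $\pm2$ so that $\nu_-$ has mass $g(-2)-a$ and $\nu_0$ has mass $g(2)-g(-2)\ge\frac12$.

For $\mu\ge1$, let $f_\mu(u)=\bar\Phi(u-\frac12)-\mu\bar\Phi(u)$. We have $M(\theta)=a+\int\bar\Phi(y-\theta)\,d\nu(y)$. Therefore (A.5) gives

$$
\begin{aligned}
(\mu+1)\delta&\ge\mu\big[M(t)-g(-2)\big]+\big[g(2)-M(t+\tfrac12)\big]\\
&=\int\big[1-f_\mu(y-t)\big]d\nu_0-\int f_\mu(y-t)\,d\nu_+-\int\big[\mu\bar\Phi(t-y)-\bar\Phi(t-y+\tfrac12)\big]d\nu_-.
\end{aligned}\tag{A.6}
$$

The last integrand is positive and decreasing in $t-y\ge t+2$. By (A.4), the last integral is at most $\mu H(2+t)-H(2.5+t)$, and this bound decreases in $t$. We distinguish two cases.

*Case 1: $-\frac14\le t\le0$.* Take $\mu=1$. Since $1-f_1\ge2\bar\Phi(\frac14)$, the first integral is at least $\bar\Phi(\frac14)$. Put $\Delta(u)=H(u)-H(u+\frac12)$. By (A.4), the other two integrals sum to at most $\Delta(1.5-t)+\Delta(2+t)$.

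The function $\Delta$ is convex on $[1,\infty)$, because $-H'=6.1\phi+\bar\Phi$ is convex there. The sum is therefore at most $\Delta(1.5)+\Delta(2)=H(1.5)-H(2.5)$. The right side of (A.6) then exceeds

$$0.4012-0.4369+0.0398=0.0041>2\delta,$$

a contradiction.

*Case 2: $t>0$.* Take $\mu=3$. The function $f_3$ increases up to $u^*=2\log3+\frac14$ and then decreases to zero. Moreover, $f_3(2)<0$ and $f_3(u^*)=0.0041\ldots<0.005$. So the first integral is at least $0.4975$.

The positive part of $f_3$ is unimodal, vanishes for $u\le2$, and is at most $\bar\Phi(u-\frac12)$. By (A.4), the second integral is at most

$$6.1\times0.005+\int_{1.5}^\infty\bar\Phi(v)\,dv<0.06.$$

The third is at most $3H(2)-H(2.5)<0.4021$. The right side of (A.6) then exceeds $0.035>4\delta$, again a contradiction. ∎

We now prove the theorem. Extend $s$ to $\mathbb R$ by constants. Change coordinates by $\theta\mapsto\sqrt n\int_a^\theta dv/s(v)$, multiply $p$ by $\sqrt n$, and keep the same symbols. In the new coordinates:

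- $\varepsilon\le0.001\gamma$;
- $p'$ is at least $\gamma$ and is bounded uniformly in $n$, and its oscillation on intervals of any fixed length tends uniformly to zero;
- along every sequence $\theta_n$, the variable $Y_n-\theta_n$ converges in distribution to $Z$ and has bounded second moments.

We claim that

$$\sup_{g\in\mathcal C}\ \sup_{\theta\in\Theta}\big|\mathrm E_\theta[p(g(\hat\theta_n))]-p(M_g(\theta))\big|\to0.\tag{A.7}$$

Take any sequences $\theta_n\in\Theta$ and $g^{(n)}\in\mathcal C$. The functions $\psi_n(z)=g^{(n)}(\theta_n+z)-\theta_n$ are nondecreasing and satisfy $|\psi_n(z)|\le3.05+|z|$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to a nondecreasing function $\psi$.

Since $Z$ has no atoms, both $\psi_n(Y_n-\theta_n)$ and $\psi_n(Z)$ converge in distribution to $\psi(Z)$ along this subsequence. Both are bounded in $L^2$. Linearizing $p$ at $\theta_n$ shows that both terms in (A.7) equal

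$$p(\theta_n)+p'(\theta_n)\,\mathrm E[\psi(Z)]+o(1).$$

This proves (A.7).

For large $n$, the supremum in (A.7) is at most $0.001\gamma$. Since $p'\ge\gamma$, condition (2) then implies (A.3) whenever $g_k\in\mathcal C$. By Lemma A.1 and induction, $g_k\in\mathcal C$ for all $k$.

Return to the original coordinates. By the uniform continuity of $s$, condition (I) gives the first assertion for large $n$. In addition, $|g_k(x)-x|\le3.05\max_\Theta s/\sqrt n$ for every $x\in\Theta$.

The variables $n(Y_n-\theta_0)^2$ are uniformly integrable by Assumption 3.3. The limit superior in the second assertion is therefore at most $p'(\theta_0)^2s(\theta_0)^2\,\mathrm E(|Z|+2.56)^2$. Finally, $\mathrm E(|Z|+2.56)^2<11.7$. ∎

### Appendix A.3. Proof of Theorem 3.3

Rescale so that $\bar V/n=L=1$. Write $Y$ for the rescaled sample mean and $v\le1$ for its variance function. Extend $p$ and $T$ to $\mathbb R$ by constants. The family is stochastically increasing, so $m$ is nondecreasing.

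*Two tail estimates.* The natural parameter $\lambda$ satisfies $\lambda'=1/v$. For $\theta,\theta'\in(a,b)$,

$$\frac{d\mathbb P_\theta}{d\mathbb P_{\theta'}}(y)=e^{-D-(\lambda(\theta')-\lambda(\theta))(y-\theta')},\qquad D=\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)=\int_\theta^{\theta'}\frac{\theta'-u}{v(u)}\,du.$$

Hence, if $d\ge1$ and $v\le w\le1$ on $[\theta,\theta+d]\subset(a,b)$, then

$$\mathbb P_\theta(Y\ge\theta+d+u)\le e^{-d^2/(2w)}e^{-u}\qquad(u\ge0).\tag{A.8}$$

The lower tail satisfies the mirror bound.

Next, the entropy inequality states that $\mathbb P_{\theta'}(A)\log(1/\mathbb P_\theta(A))\le D+\log2$ for every event $A$. So, if $v\ge w/\Lambda$ between $\theta$ and $\theta'$, then

$$\mathbb P_{\theta'}(A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\theta(A)\ge\tfrac14e^{-\Lambda(\theta-\theta')^2/w}.\tag{A.9}$$

*The windows.* Fix integers $j\ge2$ and $N\ge2(j+1)$ such that

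$$(j-1)^2/2\ge\Lambda+1,\qquad N^2/8\ge\Lambda(j+1)^2+2.$$

Let $R$ be sufficiently large in terms of $\Lambda$. Call a pair $(c,r)$ *charged* if $r\ge\sqrt R$, $[c-2Nr,c+2Nr]\subset\Theta$ and, with $\eta=r^{-1/2}$,

$$p(c)-p(c-r)\ge2\eta,\qquad p(c+r)-p(c)\ge2\eta.$$

For a charged pair, let $w$ be the maximum of $v$ on $[c-Nr,c+Nr]$. Then $v\ge w/\Lambda$ on this interval. Put $z=r^2/w\ge r^2$ and $\tau=e^{-N^2z/8}$. Choose quantiles $\alpha$ and $\beta$ such that

$$\mathbb P_c(Y<\alpha)\le\tau\le\mathbb P_c(Y\le\alpha),\qquad\mathbb P_c(Y>\beta)\le\tau\le\mathbb P_c(Y\ge\beta),$$

taking the largest such $\alpha$ and the smallest such $\beta$.

By (A.8), $\beta\le c+Nr/2$. By Chebyshev's inequality, $\mathbb P_{c+(j+1)r}(Y>c+jr)\ge\frac12$. Then (A.9) gives $\mathbb P_c(Y>c+jr)>\tau$, so $\beta\ge c+jr$. Thus

$$jr\le\beta-c\le Nr/2,\qquad jr\le c-\alpha\le Nr/2.$$

We show by induction that

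- (I) $|T-p|\le R$;
- (II) $T(\beta)-T(\alpha)\ge\eta$ for every charged pair.

Both hold for $T_0=p$. Suppose that they hold for $T$. In particular, $|T(y)-T(x)|\le2R+|y-x|$.

*Condition (II).* Fix a charged pair. By (A.8) and $R\le r^2$,

$$\mathrm E_c\big(T(\alpha)-T(Y)\big)_+\le\tau(2R+Nr/2+1)\le\tau(2r^2+Nr).$$

The likelihood ratio $\mathcal L=d\mathbb P_{c+\eta}/d\mathbb P_c$ is increasing. Since $\lambda'\ge1$, it satisfies $\mathcal L(\beta)/\mathcal L(\alpha)\ge e^{\eta(\beta-\alpha)}\ge e^{2\sqrt r}$. For large $R$, it follows that

$$m(c+\eta)-T(\alpha)\ge\eta\tau\mathcal L(\beta)-\tau(2r^2+Nr)\mathcal L(\alpha)>0.$$

By (2), $g^+(\alpha)<c+\eta$. By reflection, $g^+(\beta)>c-\eta$.

The events $\{T(Y)\ge T(\alpha)+\eta/2\}$ and $\{T(Y)\le T(\beta)-\eta/2\}$ cover the sample space. One of them has $\mathbb P_c$-probability at least $\frac12$, and by reflection we may assume that it is the first. By (A.9), its $\mathbb P_{c-r}$-probability is at least $\frac14e^{-\Lambda z}$. On the other hand, $\alpha\le c-jr$ and (A.8) give

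$$\mathrm E_{c-r}\big(T(\alpha)-T(Y)\big)_+\le(2R+1)e^{-(j-1)^2z/2}\le(2r^2+1)e^{-r^2}e^{-\Lambda z}.$$

For large $R$, therefore,

$$m(c-r)-T(\alpha)\ge e^{-\Lambda z}\big[\eta/8-(2r^2+1)e^{-r^2}\big]>0.$$

So $g^+(\alpha)<c-r$, and

$$T^+(\beta)-T^+(\alpha)\ge p(c-\eta)-p(c-r)\ge\eta.$$

*Condition (I).* Suppose that $T^+(x)>p(x)+R$. By continuity, choose $\theta<g^+(x)$ with $p(\theta)-p(x)>R$. Then $d=\theta-x>R$, and $m(\theta)\le T(x)$ by (2). Chebyshev's inequality and (A.8) give

$$\tfrac34\big[T(\theta-2)-T(x)\big]\le\mathrm E_\theta\big(T(Y)-T(x)\big)_+\le\mathrm E_\theta\big(T(x)-T(Y)\big)_+\le(2R+1)e^{-d^2/2}.$$

(If $x=a$, the last expectation is zero.) Thus $T$ increases by less than $d^{-1/2}$ on $S=[x,\theta-2]$. By (II) for $T$, no charged pair has $[c-2Nr,c+2Nr]\subset S$.

Consider a subinterval of $S$ with length $r\ge\sqrt R$, at distance at least $2Nr$ from both ends of $S$. The increment of $p$ over it is less than $4r^{-1/2}$. Otherwise, the point $c$ that halves the increment would give a charged pair.

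Let $t_0=2N\sqrt R$. A subinterval of length $t\ge t_0$, at distance at least $t$ from both ends of $S$, is a union of $2N$ intervals of the preceding kind. The increment of $p$ over it is therefore at most $8N(t_0/t)^{1/2}$.

For large $R$ we have $|S|\ge3t_0$, and $S$ is covered by

- its two end pieces of length $t_0$;
- its middle third;
- the intervals $[x+t,x+2t]$ with $t=2^it_0\le|S|/3$, $i\ge0$, and their mirror images.

Summing the increments gives

$$p(\theta)-p(x)\le2+2t_0+8N\Big(1+2\sum_{i\ge0}2^{-i/2}\Big)\le2+4N\sqrt R+64N.$$

This is less than $R$ for large $R$, a contradiction. The induction is complete, and the theorem holds with $C=R$. The risk bound follows from $\mathrm E_\theta(\hat\theta_n-\theta)^2\le\bar V/n$. ∎

### Appendix A.4. Proof of Corollary 4.1

Take the grid spacing $\Delta$ to be of order $n^{-1/2}$, with

$$\Delta\le\sigma_n,\qquad L\Delta\le\varepsilon/16,\qquad2\Lambda L(R+2)\Delta\le\varepsilon/2.$$

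We use two standard bounds. A median of batch means with bounded variance attains error $e$ with probability $1-\rho'$ from $O(e^{-2}\log(2/\rho'))$ runs (Nemirovsky and Yudin, 1983). The empirical distribution function $\hat F$ of $K$ draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>e)\le2e^{-2Ke^2}$, where $e$ in the base is Euler's number (Massart, 1990).

Running maxima do not increase the uniform error, because $p$ is nondecreasing. With the stated budget, a union bound shows that, with probability at least $1-\rho$,

$$\|\tilde p-p\|_\infty\le\varepsilon/8,\qquad\big(p(b)-p(a)\big)\max_{\theta\in\Gamma}\|\hat F_\theta-F_\theta\|_\infty\le\varepsilon/8,$$

where $F_\theta$ is the distribution function of $\hat\theta_n$.

Work on this event. Every $g_k$ is nondecreasing and fixes $a$ and $b$. Integration by parts then gives $|\tilde m_k-m_k|\le\varepsilon/4$ on $\Gamma$, for all $k$ simultaneously. Also, $|\tilde T_k-T_k|\le\varepsilon/8$.

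Suppose that $g_0,\ldots,g_k$ is an $\varepsilon$-recursion, and let $\theta=g_{k+1}(x)$. Condition (2) is trivial for $x=b$, so assume that $x<b$. If $\theta<b$, then $m_k(\theta)\ge T_k(x)-3\varepsilon/8$. If $\theta>a$, then the preceding grid point $\theta^-$ satisfies $m_k(\theta^-)\le T_k(x)+3\varepsilon/8$.

By Theorem 3.1, the variable $T_k(\hat\theta_n)-p(\theta)$ has $L^2$ norm at most $L(R+2)\sigma_n$ under both $\mathbb P_\theta$ and $\mathbb P_{\theta^-}$. The Cauchy–Schwarz inequality gives

$$|m_k(\theta)-m_k(\theta^-)|\le2L(R+2)\sigma_n\,h(\theta,\theta^-)\le\varepsilon/2.$$

Thus (2) holds for $g_{k+1}$, and the corollary follows by induction. ∎

### Appendix A.5. Proof of Proposition 5.1

Let $Q$ be the stationary number of customers. Then $p'(\theta)=\mathrm{Cov}_\theta((Q-1)_+,Q)/\theta>0$. With $Y_n=1/\bar X_n$, the law of $Y_n/\theta$ does not depend on $\theta$, and

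$$\mathrm E(Y_n/\theta-1)^2=\frac{n+2}{(n-1)(n-2)}\qquad(n\ge3).$$

So Assumption 3.3 holds with $s(\theta)=\theta$, and (b) follows from Theorem 3.2.

Suppose that $f(\hat\theta_n)\in L^2(\mathbb P_{\theta_0})$. By the Cauchy–Schwarz inequality,

$$\mathrm E_\theta\big[f(\hat\theta_n)\big]=\frac{\theta^n}{(n-1)!}\int_0^\infty f\big(\pi(n/u)\big)\,u^{n-1}e^{-\theta u}\,du$$

extends holomorphically to $\operatorname{Re}\theta>\theta_0/2$. The rational function $p$ has a pole at $\zeta=e^{2\pi i/101}$, which lies in this half-plane. Indeed, its denominator vanishes at $\zeta$, while its numerator equals $(100+\zeta)/(\zeta-1)\ne0$. Hence $\mathrm E_\theta[f(\hat\theta_n)]$ cannot equal $p(\theta)$ almost everywhere in a neighborhood of $\theta_0$.

For (a), suppose that the variables $f_k(\hat\theta_n)$ are bounded in $L^2(\mathbb P_{\theta_0})$. A subsequence of the averages $\bar f_N=N^{-1}\sum_{k<N}f_k$ converges weakly to some $f$. For $\theta>\theta_0/2$, the likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta_0}$ is square integrable. So $\mathrm E_\theta[\bar f_N(\hat\theta_n)]\to\mathrm E_\theta[f(\hat\theta_n)]$ along the subsequence. Summing (3) gives

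$$p(x)-\mathrm E_x\big[\bar f_N(\hat\theta_n)\big]=\frac{f_N(x)-f_0(x)}N.$$

The right side tends to zero in $L^2$ of the law of $\hat\theta_n$, which has a positive density on $(a,b)$. Thus $\mathrm E_\theta[f(\hat\theta_n)]=p(\theta)$ almost everywhere near $\theta_0$, a contradiction.

For (c), suppose that the infimum is zero. The functions $T_k$ are monotone and uniformly bounded. Helly's theorem and dominated convergence give a bounded $f$ with $\mathrm E_\theta[f(\hat\theta_n)]=p(\theta)$ on $U$. Both sides are real analytic on $(0,\infty)$, so they also agree near $\theta_0$. This is again a contradiction. ∎
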